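# Accuracy barriers for finite volume discretization of a sediment-algae Fokker-Planck equation at the extinction threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka et al. proposed a finite volume scheme for the Fokker-Planck equation of a jump-driven sediment storage coupled with an algae population. They observed first-order convergence in the absence of algae. We show that this accuracy is lost in the coupled problem. We assume logistic growth, a constant replenishment threshold, and a flood-size density bounded between positive constants on an interval $(0,\bar z)$. The stationary population then vanishes exactly when the growth rate $G$ is at most a critical value $G_c$.

On uniform grids, with or without a limited reconstruction, we determine the error of the stationary mean population for $G$ near $G_c$. Its order tends to zero as $G\to G_c$, and at $G_c$ the error is asymptotic to an explicit constant divided by $\log n$. We then allow arbitrary meshes, for upwind schemes that average the jumps exactly over cells and treat the storage exactly. At $G_c$, the smallest Wasserstein error over all meshes with $n$ cells has exact order $n^{-1/2}$ for face velocities and $n^{-2/3}$ for cell-center velocities. Finally, every linear scheme with $N$ unknowns whose matrix is affine in $G$ has error at least $ce^{-\pi\sqrt N}$ somewhere near $G_c$.

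## 1. Introduction

This paper asks how accurately the long-run state of a controlled river can be computed when its nuisance algae are close to extinction. We describe the problem, the related mathematics, and our results in this order.

### 1.1 Problem background

A dam interrupts the supply of sediment that would otherwise scour algae from the riverbed. Replenishment of the sediment at random observation times was modeled in [2-3]. Yoshioka, Tsujimura, Hamagami, Yaegashi and Yoshioka [1] added the algae population to the model. They derived a Fokker-Planck (FP) equation for the controlled system and discretized it with an upwind finite volume (FV) scheme.

They measured first-order $l^1$ convergence against an exact solution without algae, and compared the coupled computation with Monte-Carlo simulation. Their conclusions name strong population decay as a case left untreated, and suggest moving meshes and discontinuous Galerkin (DG) methods as improvements. The passage from persistence to extinction matters to a manager, because it determines how much sediment is enough.

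### 1.2 Mathematical background

Persistence of a randomly disturbed population is decided by its mean growth rate when rare [4]. For logistic growth with independent catastrophes, the stationary mean is explicit [5]. Small populations follow a power law whose exponent is that of Kesten and Goldie [6].

FV schemes for piecewise deterministic processes are known to converge [7]. The upwind scheme has order one half for rough transport problems over finite times [8-9]. These estimates do not control stationary laws at a threshold. Cell averaging of a map is Ulam's method, whose convergence for some intermittent maps was proved in [10]. Time discretizations of switching logistic models are studied in [11].

The closest analogue of our uniform-grid result is the Derrida-Hilhorst singularity of random matrix products [12-13]. There, a small coupling produces a fractional power, or an inverse logarithm in the balanced case. We know of no earlier lower bound for the present problem that holds on every mesh.

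We borrow two tools. Test functions built from tilted eigenfunctions are standard in stochastic bifurcation theory [14]. Reading a distribution function as a hitting probability is Siegmund's duality [15].

### 1.3 Objectives and contributions

Our objective is to find the limits of the scheme of [1] and of the suggested improvements. Under the assumptions of Section 2.1, we obtain the following results.

| Discretization | Error | Statement |
|---|---|---|
| Uniform grid, fixed $G\ne G_c$ near $G_c$ | mean: exact order $n^{-\lvert\kappa\rvert}$, with $\kappa\to0$ as $G\to G_c$ | Proposition 2 |
| Uniform grid, $G=G_c$ | mean: $\sigma^2/(2G_c\log n+O(1))$ | Proposition 2 |
| Cell averaging, exact storage, best mesh, $G=G_c$ | Wasserstein: exact order $n^{-1/2}$ or $n^{-2/3}$, depending on the flux | Proposition 3 |
| Any linear scheme affine in $G$, worst $G$ near $G_c$ | mean: at least $ce^{-\pi\sqrt N}$ | Proposition 4 |

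The third line is the main result. It is not a bound from approximation theory: the exact law at $G_c$ can be approximated arbitrarily well with two cells. The obstruction is that cell averaging always favors survival, so a mesh cannot both reach far enough toward zero and keep this bias small. Proposition 5 shows that a scheme without the bias recovers first order for the mean.

Section 2 presents the model and Section 3 the schemes. Section 4 states the error bounds, and Section 5 concludes. The proofs are in the appendices.

## 2. Mathematical model

### 2.1 System dynamics

The storage $X_t$ and the population $Y_t$ take values in $[0,1]$. Floods of size $z$ arrive at rate $\nu(dz)$. A flood removes $\min\{X,z\}$ from the storage and multiplies $Y$ by $e^{-\xi\min\{X,z\}}$, where $\xi>0$. Between floods,
$$\dot Y=f(Y),\qquad f(y)=Gy(1-y),\qquad G>0 .$$
Observations arrive at rate $\Lambda>0$. At an observation, the storage is reset to $1$ if $X\le\bar x$.

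We assume throughout that the threshold $\bar x\in[0,1)$ is constant. We also assume that $\nu$ is carried by an interval $(0,\bar z)$, $\bar z\le1$, on which it has a density bounded between positive constants. The uniform and truncated exponential laws of [1] are of this type.

Set $\lambda=\nu((0,\bar z))$ and $\Gamma=\lambda+\Lambda$. Every event moves $(x,y)$ to some $(x',e^{-a}y)$ with $0\le a\le\xi$. Let $Q(x;dx',da)$ be the rate kernel of these events, including observations without replenishment. It has total mass $\Gamma$. The generator is
$$\mathcal L\psi=f(y)\partial_y\psi+\int\{\psi(x',e^{-a}y)-\psi(x,y)\}\,Q(x;dx',da),\tag{1}$$
and the FP equation is $\partial_tP=\mathcal L^*P$.

### 2.2 Stationary solution

Let $A_t$ be the sum of the marks $a$ up to time $t$, and let $T$ be the first replenishment time. The storage regenerates at replenishments and has a unique stationary law $\pi$. Writing $\mathbb E_1$ for expectation given $X_0=1$, set
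$$G_c=\frac{\mathbb E_1A_T}{\mathbb E_1T},\qquad \sigma^2=\frac{\mathbb E_1(A_T-G_cT)^2}{\mathbb E_1T}.\tag{2}$$
We have $\sigma^2>0$ because $A_T\le\xi$ and $T$ is unbounded.

The following benchmark is a routine variant of known results [4-5]. Its proof is in **Appendix A**.

***Proposition 1***

*Let $X_0$ have law $\pi$ and let $Y_0>0$. The time-averaged law of $(X_t,Y_t)$ converges to a stationary law $\mu_G$ that does not depend on $Y_0$. Its mean population is*
$$m(G)=(1-G_c/G)_+ .\tag{3}$$
*In particular, $\mu_G=\pi\otimes\delta_0$ if $G\le G_c$.*

For $G\neq G_c$ near $G_c$, let $\kappa=\kappa(G)$ be the nonzero root of
$$\mathbb E_1\,e^{\kappa(A_T-GT)}=1,\tag{4}$$
and set $\kappa(G_c)=0$. By **Appendix B**, $\kappa$ is analytic and $\kappa\sim2(G-G_c)/\sigma^2$ as $G\to G_c$.

Below, $c$ and $C$ denote positive constants that depend only on $\nu,\Lambda,\xi,\bar x$ and the stated range of $G$.

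## 3. Numerical schemes

### 3.1 Scheme on a uniform grid

We restate the scheme of [1, Section 3.2] in terms of cell masses. Set $h=1/n$ and $\bar y_j=(j-\frac12)h$. The storage takes the values $0$, $1$, and the centers of $n$ equal cells.

Flood sizes are rounded to the midpoints of $L\ge n$ equal subintervals of $(0,\bar z)$. A rounded flood $z$ has mark $a=\xi\min\{x,z\}$. It moves $x$ to the center of the cell containing $x-z$, or to $0$ if $x<z$. Replenishment occurs from $x\le\lfloor n\bar x\rfloor h$. These rules define a kernel $Q_n$.

An event moves the mass in population cell $j$ to the cell containing $e^{-a}\bar y_j$. Let $I_{x,j}$ be the resulting inflow. The masses satisfy
$$\dot P_{x,j}=F_{x,j-1}-F_{x,j}+I_{x,j}-\Gamma P_{x,j},\qquad F_{x,j}=V_j\hat P_{x,j},\quad V_j=nf(\bar y_j),\tag{5}$$
except that $F_{x,0}=F_{x,n}=0$.

The value $\hat P$ is a reconstruction, possibly nonlinear. Suppressing $x$, we require $\hat P_1=P_1$ and, for $1<j<n$,
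$$\hat P_j-P_j=\alpha_j(P_j-P_{j-1})=\beta_j(P_{j+1}-P_j),\qquad \alpha_j\in[-\tfrac4{15},\tfrac35],\quad\beta_j\in[-\tfrac14,\tfrac59].\tag{6}$$
The computed mean is $m_n=\sum_{x,j}\bar y_jP_{x,j}$.

*Remark 1*

Condition (6) holds for plain upwinding and for the minmod limiter. It also holds for the third-order weighted essentially non-oscillatory (WENO) reconstruction of [16] with regularization parameter zero (Appendix C.1). The paper [1] uses a WENO reconstruction without listing its formulas, and we make no claim about variants that violate (6). Forward-Euler time stepping does not change the stationary solutions of (5).

### 3.2 Schemes on an arbitrary mesh

Let $0=y_0<y_1<\dots<y_n=1$ with $n\ge2$. The cell $C_j=(y_{j-1},y_j]$ has length $h_j$ and center $\bar y_j$. We leave the storage undiscretized, so that all $n$ cells are spent on the population.

The numerical density is constant in $y$ on each cell. An event maps it by $y\mapsto e^{-a}y$, and the result is averaged over the cells. Mass moves from $C_j$ to $C_{j+1}$ at rate $r_j$, where $r_n=0$ and, for $j<n$,
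$$r_j=f(y_j)/h_j\quad(\text{case }p=1),\qquad r_j=f(\bar y_j)/h_j\quad(\text{case }p=2).\tag{7}$$
Case $p=1$ is the standard upwind FV scheme, which is also the lowest-order DG scheme. Case $p=2$ uses the cell-center velocity of [1].

Each scheme is the forward equation of a Markov process that reaches the state $(x,j)=(1,n)$ in uniformly bounded mean time. It therefore has a unique stationary law $P$. We regard $P$ as a measure on $[0,1]^2$, whose storage marginal is $\pi$.

## 4. Convergence analysis

### 4.1 Uniform grids

The first result gives the error throughout a neighborhood of the threshold. Its proof is in **Appendix C**.

***Proposition 2***

*There are $\varepsilon>0$, $C$ and $n_0$ with the following property. If $|G-G_c|\le\varepsilon$ and $n\ge n_0$, then every non-negative stationary solution of (5)-(6) with total mass one satisfies*
$$m_n-m(G)=\begin{cases}\dfrac{|1-G_c/G|}{(\vartheta n)^{|\kappa|}-1}&(G\ne G_c),\\[3mm]\dfrac{\sigma^2}{2G_c\log(\vartheta n)}&(G=G_c),\end{cases}\tag{8}$$
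*for some $\vartheta\in[1/C,C]$. Such a solution exists whenever $\hat P$ depends continuously on $P$.*

Thus the scheme overestimates the population on both sides of the threshold, and no positive order holds uniformly in $G$. The reconstruction affects only $\vartheta$. Since the observable $y$ is smooth, the loss also occurs in the Wasserstein and total variation distances.

### 4.2 Arbitrary meshes

Let $d_W(P,\mu)$ be the supremum of $\int\varphi\,d(P-\mu)$ over 1-Lipschitz functions $\varphi$ on $[0,1]^2$. The next result is proved in **Appendix D**.

***Proposition 3***

*Consider the scheme of Section 3.2 with $p\in\{1,2\}$.*

*(a) At $G=G_c$, every mesh with $n$ cells gives*
$$d_W(P,\mu_{G_c})=\int y\,dP\ \ge\ c\,\max\Big\{n^{-p/(p+1)},\ \frac1{1+\log(1/y_1)}\Big\}.\tag{9}$$

*(b) Set $\Delta=n^{-1/(p+1)}$ and $y_j=e^{-(n-j)\Delta}$ for $1\le j\le n$. At $G=G_c$, this mesh gives*
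$$d_W(P,\mu_G)\le Cn^{-p/(p+1)}.\tag{10}$$
*If $p=1$, then (10) holds uniformly for $0<G\le\bar G$, for any fixed $\bar G\ge G_c$.*

The mesh in (a) may be chosen with full knowledge of the parameters and of the exact solution. Hence no moving-mesh strategy that settles to a steady state of these schemes is first-order. If $y_1$ is only polynomially small in $n$, as on an algebraically graded mesh, the error remains at least of order $1/\log n$. For the standard upwind scheme, (a) and (b) show that the minimax order over meshes and bounded growth rates is exactly one half.

### 4.3 Other discretizations

A *linear scheme of size $N$* consists of real $N\times N$ matrices $M_0,M_1$ and vectors $P_0,\ell$, all independent of $G$. Its computed mean is
$$\tilde m(G)=\lim_{t\to\infty}\ell^{\mathsf T}e^{t(M_0+GM_1)}P_0 .$$
Upwind DG methods of any degree without limiters, and spectral methods, have this form when the mesh and basis do not depend on $G$. The next two results are proved in **Appendix E**.

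***Proposition 4***

*Let $J\subset(0,\infty)$ be an interval with $G_c$ in its interior. If $\tilde m$ exists on $J$ for a linear scheme of size $N$, then $\sup_J|\tilde m-m|\ge ce^{-\pi\sqrt N}$.*

The barrier in Proposition 3 comes from averaging in $y$, as the following scheme shows. Take nodes $0=t_0<\dots<t_n=R$ for $u=-\log y$, with gaps at most one, and keep the storage exact. Move mass from $t_j$ to $t_{j-1}$ at rate $G(1-e^{-t_j})/(t_j-t_{j-1})$. At an event, send $u$ to $\min\{u+a,R\}$ and split the mass between the adjacent nodes so that the mean of $u$ is preserved.

***Proposition 5***

*For $G$ in a compact subset of $(0,\infty)$, the stationary mean population of this scheme lies in $[m(G),\,m(G)+C/R]$.*

If half of the gaps equal one, then $R\ge n/2$ and the mean is first-order accurate. The other nodes remain available for resolving the shape of the density.

### 4.4 Application

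We take the river parameters of [1, Section 4.2]: $\lambda=1$, $\Lambda=0.15$, $\xi=16.8$, and exponential floods of mean $1/50$. Their truncation does not affect the digits shown. We choose $\bar x=0$.

Then $A_T=\xi$, and the number of floods needed for depletion is one plus a Poisson variable of mean $50$. This gives $\mathbb E_1T\approx57.7$ and $\operatorname{Var}T\approx145$. Hence $G_c\approx0.29$ per day, and at this growth rate
$$m_n\sim\frac{\xi\operatorname{Var}T}{2(\mathbb E_1T)^2\log n}\approx\frac{0.37}{\log n},$$
whereas the true mean is zero. The leading term falls to one percent of the carrying capacity only at $n\approx10^{16}$.

The computations in [1] use $G=0.4$ and a population-dependent threshold. Proposition 2 makes no assertion about that particular case.

## 5. Conclusions

Near the extinction threshold, the accuracy of the FV scheme is governed by its treatment of very small populations. At the threshold, uniform grids converge logarithmically. The best meshes raise the order of the two cell-averaging schemes to $1/2$ and $2/3$, and no further.

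Several cases remain open. We have not treated thresholds that depend on the population, and we have not quantified $\varepsilon$ in Proposition 2. Proposition 3 does not cover higher-order reconstructions on nonuniform meshes. We also do not know whether a DG method attains the root-exponential rate of Proposition 4.

## Appendices

### Appendix A: Proof of Proposition 1

Set $\Sigma_t=Gt-A_t$. Solving the linear equation for $1/Y$ gives
$$Y_t=\frac{Y_0e^{\Sigma_t}}{1+GY_0\int_0^te^{\Sigma_s}ds},\qquad G\int_0^tY_s\,ds=\log\Big(1+GY_0\int_0^te^{\Sigma_s}ds\Big).$$
The renewal-reward theorem gives $\Sigma_t/t\to G-G_c$ almost surely. Hence the time average of $Y$ tends to $m(G)$. This settles the case $G\le G_c$.

For any $G$, let $Y,Y'$ be positive solutions driven by the same storage path. Then $\log(Y/Y')$ is continuous, keeps its sign, and has derivative $-G(Y-Y')$. Therefore
$$G\int_0^\infty|Y_t-Y_t'|\,dt\le|\log(Y_0/Y_0')|.\tag{11}$$

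If $G>G_c$, extend the stationary storage path to negative times. Then $Y_t^*=(G\int_{-\infty}^te^{\Sigma_s-\Sigma_t}ds)^{-1}$ is a stationary solution with values in $(0,1]$. By (11) and bounded convergence, the time-averaged law converges to the law of $(X_0,Y_0^*)$. ∎

### Appendix B: The storage process

**Lemma B.1.** *For $Q$, and for $Q_n$ with large $n$, there are functions $\Psi(s)$ and $w_s(x)$ that are analytic in $s$ on a fixed disc about $0$ and bounded uniformly in $x,n$. They satisfy $\Psi(0)=0$, $w_0=1$, and*
$$\int\{e^{-sa}w_s(x')-w_s(x)\}\,Q(x;dx',da)=\Psi(s)w_s(x).\tag{12}$$
*With $G_c,\sigma^2$ defined by (2) for the kernel in question, $\Psi'(0)=-G_c$ and $\Psi''(0)=\sigma^2$. The functions $\Psi$ for $Q_n$ and $Q$ differ by $O(n^{-1/3})$ on the disc.*

*Proof.* A bounded number of floods larger than $\bar z/2$, followed by an observation, forces a replenishment. Thus $\mathbb P_x(T\le1)\ge c$. It follows that $T$, the number of floods before $T$, and $A_T$ have uniform exponential tails.

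Hence $M_x(s,r)=\mathbb E_xe^{-sA_T-rT}$ is analytic and uniformly bounded near $(0,0)$. Also $\partial_rM_1(0,0)=-\mathbb E_1T\le-1/\Lambda$. Define $\Psi$ by $M_1(s,\Psi(s))=1$ using the implicit function theorem, and set $w_s(x)=M_x(s,\Psi(s))$. Conditioning on the first event gives (12), because $w_s(1)=1$. Implicit differentiation gives the two derivatives.

For the last claim, start both storages at $1$ and use the same floods and observations. Let $Z_k$ be the sum of the first $k$ unrounded flood sizes. After $k$ floods and before replenishment, either the discrete storage is within $kh$ of $1-Z_k$, or it is zero and $1-Z_k\le kh$. The two decisions therefore agree unless $|1-Z_k-\bar x|\le(k+1)h$. The accumulated marks differ by at most $Ck^2h$.

The variables $Z_k$, $k\ge1$, have uniformly bounded densities. A cycle contains more than $C\log n$ floods with probability $O(1/n)$. Thus, outside an event of probability $O(h\log^2n)$, the two values of $T$ agree and those of $A_T$ differ by $O(h\log^2n)$. By the Cauchy-Schwarz inequality, the two functions $M_1$ differ by $O(n^{-1/3})$ on a smaller polydisc. The same then holds for $\Psi$. ∎

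Equation (4) reads $G=\Psi(-\kappa)/\kappa=G_c+\sigma^2\kappa/2+O(\kappa^2)$, which proves the assertions about $\kappa$ in Section 2.2. Differentiating (12) shows that the bounded function $\chi=\partial_sw_s|_{s=0}$ satisfies
$$\int\{\chi(x')-\chi(x)-a\}\,Q(x;dx',da)=-G_c.\tag{13}$$

Define the time-reversed kernel $\check Q$ by $\pi(dx)\check Q(x;dx',da)=\pi(dx')Q(x';dx,da)$. It has total mass $\Gamma$.

**Lemma B.2.** *There is a bounded function $\check\chi$ such that, for $\pi$-almost every $x$,*
$$\int\{\check\chi(x')-\check\chi(x)-a\}\,\check Q(x;dx',da)=-G_c.\tag{14}$$

*Proof.* Set $\Sigma_t=G_ct-A_t$. We have $\pi(\cdot)=\mathbb E_1\int_0^T1_{\{X_t\in\cdot\}}dt/\mathbb E_1T$. Define the signed measure $\varrho$ in the same way with the extra weight $\Sigma_t$, and set $\check\chi=d\varrho/d\pi$.

For bounded $\varphi$, apply Dynkin's formula to $\Sigma_t\varphi(X_t)$ on $[0,T]$. Since $X_T=1$ and $\mathbb E_1\Sigma_T=0$, we obtain
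$$G_c\int\varphi\,d\pi+\iint\{(\check\chi(x)-a)\varphi(x')-\check\chi(x)\varphi(x)\}\,Q(x;dx',da)\,\pi(dx)=0 .$$
This is (14).

It remains to bound $\check\chi$. The points $0$ and $1$ are atoms of $\pi$. Let $g$ be the density of $\nu/\lambda$. Counting paths without observations shows that the density of $\pi$ on $(0,1)$ is at least $c\sum_{k\ge1}(\lambda/\Gamma)^kg^{*k}(1-x)$, which is bounded below. The density of $|\varrho|$ is at most $C\sum_{k\ge1}(k+1)g^{*k}(1-x)$. This is bounded because $g^{*k}\le\|g\|_\infty^k/(k-1)!$ on $(0,1)$. ∎

### Appendix C: Proof of Proposition 2

**C.1 Reconstruction and existence**

Write $d_-=P_j-P_{j-1}$ and $d_+=P_{j+1}-P_j$. The WENO correction of Remark 1 is
$$\hat P_j-P_j=\frac{d_-d_+^4+2d_+d_-^4}{2(d_+^4+2d_-^4)},$$
read as zero if $d_-=d_+=0$. The four bounds in (6) amount to the non-negativity of
$$23t^4+30t+16,\qquad t^4-10t+12,\qquad 6t^4+2t+1,\qquad 2t^4-9t+10 .$$
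Each satisfies the criterion $256c_4c_0^3\ge27c_1^4$ for the non-negativity of $c_4t^4+c_1t+c_0$.

Set $\beta_1=0$. If $P\ge0$ and $P_j=0$ with $1<j<n$, then
$$F_{j-1}-F_j=\{V_{j-1}(1-\beta_{j-1})+V_j\alpha_j\}P_{j-1}\ge0,$$
because $V_2/V_1\le3$ and $V_j/V_{j-1}\le5/3$ for $j\ge3$. The same sign is immediate for $j=1,n$. Thus (5) conserves mass and points into the probability simplex. If the vector field is continuous, it has a zero there by Brouwer's theorem.

**C.2 Two estimates for stationary solutions**

Until the last paragraph of this appendix, $\mathcal L,\Psi,w,G_c$ and $\kappa$ refer to $Q_n$. We assume $|\kappa|\le\kappa_0\le1/8$, with $\kappa_0$ small and $n$ large.

Set $v=\log(ny)$ and $v_j=\log(j-\frac12)$, and write $\langle\varphi\rangle=\sum P_{x,j}\varphi(x,\bar y_j)$. For $\psi(x,v)$ with locally Lipschitz derivative $\psi_v$, let $[\psi](v)$ be the essential supremum of $|\psi_v|+|\psi_{vv}|$ over all $x$ and all points within $\xi+4$ of $v$. The first estimate is
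$$|\langle\mathcal L\psi\rangle|\le C\langle e^{-v}[\psi]\rangle.\tag{15}$$

To prove it, multiply the stationary form of (5) by $\psi(x,v_j)$ and sum. An event sends $v_j$ to a point of $[v_j-\xi-1,v_j]$ within $C/j$ of $v_j-a$. Moreover,
$$V_j\{\psi(x,v_{j+1})-\psi(x,v_j)\}=G(1-\bar y_j)\psi_v(x,v_j)+O([\psi](v_j)/j).$$
These facts give (15) when $\hat P=P$.

In general, $\hat P_j-\hat P_{j-1}=(1+\alpha_j-\beta_{j-1})(P_j-P_{j-1})$, and the coefficient is at least $8/45$. Stationarity and $|V_j-V_{j-1}|\le G$ then yield
$$V_j|\hat P_{x,j}-P_{x,j}|\le C\big(|F_{x,j}-F_{x,j-1}|+|\hat P_{x,j-1}|\big)\le C(I_{x,j}+P_{x,j}+P_{x,j-1}).$$
In the sum, this quantity is multiplied by $|\psi(x,v_{j+1})-\psi(x,v_j)|$, and $v_{j+1}-v_j\le 2/j$. The masses on the right originate within $\xi+2$ of $v_j$. This proves (15).

For the second estimate, set $\tau=\frac12+\kappa$ and $B(t)=\langle e^{-\tau v}1_{\{v\ge t\}}\rangle$. We claim that
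$$B(t-1)\le CB(t)\qquad\text{if }e^t\le n/8 .\tag{16}$$

Write $\bar P_j=\sum_xP_{x,j}$ and $B_k=\sum_{j>k}e^{-\tau v_j}\bar P_j$. The upward flux $\sum_xF_{x,k}$ equals the downward flux due to floods. The latter comes from cells $k<j\le e^\xi k+1$ and is at most $Ck^\tau B_k$. Since $\hat P_k\ge\frac49P_k-\frac14P_{k+1}$, and $V_k\ge ck$ for $k\le n/2$, we get
$$\bar P_k\le\tfrac9{16}\bar P_{k+1}+Ck^{\tau-1}B_k\qquad(k\le n/2).$$
For $k\le n/4$, iterate this $k$ times and use $\bar P_{2k}\le(2k)^\tau B_k$. The result is $\bar P_k\le Ck^{\tau-1}B_k$. Hence $B_{k-1}\le(1+C/k)B_k$, and (16) follows.

**C.3 The mass near zero**

Set $\mathcal L_0=\mathcal L+Gy\partial_v$, the generator without crowding. Define
$$\zeta=v-\kappa^{-1}\log w_{-\kappa}(x),\qquad S(t)=\int_0^te^{-\kappa r}dr .$$
Expressions at $\kappa=0$ are understood as limits. By (12), $\mathcal L_0S(\zeta)=0$.

Let $\zeta'$ be the value of $\zeta$ after an event. The increments $\zeta'-\zeta$ are bounded. Since they cancel the drift in $\mathcal L_0S(\zeta)=0$, we have $\int|\zeta'-\zeta|\,dQ_n\ge c$, and thus $\int(\zeta'-\zeta)^2dQ_n\ge c$.

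For a constant $K$, define
$$\theta(t)=(1-e^{-(t-K)/2})_+,\tag{17}$$
and take $\psi=\int_K^{\zeta}e^{-\kappa(t-K)}\theta(t)\,dt$. Subtracting $e^{\kappa K}\theta(\zeta)\mathcal L_0S(\zeta)=0$ gives
$$\mathcal L_0\psi=\int\!\!\int_\zeta^{\zeta'}e^{-\kappa(t-K)}\{\theta(t)-\theta(\zeta)\}\,dt\,dQ_n\ \ge\ c\,e^{-\tau(v-K)}1_{\{v\ge K+b\}},$$
where $b$ and $c$ do not depend on $K$. After enlarging $b$, we also have
$$e^{-v}[\psi]\le Ce^{-K}e^{-\tau(v-K)}1_{\{v\ge K-b\}} .$$
Thus (15) yields
$$cB(K+b)\le Ce^{-K}B(K-b)+C_Kn^{-\kappa}\langle y^{1-\kappa}\rangle .$$
By (16), we can fix $K$ so large that the first term on the right is absorbed for all large $n$. Applying (16) again, and using $v\ge-1$, we obtain
$$\langle e^{-\tau v}\rangle\le Cn^{-\kappa}\langle y^{1-\kappa}\rangle.\tag{18}$$

Next fix a small $s\in(0,1/4]$. Then take $\kappa_0\le s/2$ so small that $Gs+\Psi(s)\ge c$, which is possible because $\sigma^2>0$. We have
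$$\mathcal L(y^sw_s)=\{Gs+\Psi(s)-Gsy\}\,y^sw_s .$$
By (15) and (18),
$$\langle y^s\rangle\le Cm_n+Cn^{-s}\langle e^{-\tau v}\rangle\le Cm_n+Cn^{-s/2}\langle y^s\rangle .$$
Consequently, for large $n$,
$$\langle y^s\rangle\le Cm_n,\qquad\langle e^{-\tau v}\rangle\le Cn^{-\kappa}m_n.\tag{19}$$

**C.4 The mean**

Set $D=(G-G_c)/(G\kappa)$, which equals $\sigma^2/(2G_c)$ at $\kappa=0$. Take $\psi=\{v+\chi(x)-S(\zeta)\}/\kappa$, whose singularity at $\kappa=0$ is removable. Then $\psi_v=S(\zeta)$, and (13) gives
$$\mathcal L\psi=GD-GyS(\zeta).$$
Since $|\kappa|\le1/8$, we have $e^{-v}[\psi]\le Ce^{-\tau v}$ on the grid. Also,
$$y\,|S(\zeta)-S(\log n)|\le Cn^{-\kappa}y^{1-|\kappa|}(1+|\log y|)\le Cn^{-\kappa}y^s .$$
Hence (15) and (19) imply $D/m_n=S(\log n)+O(n^{-\kappa})$.

We have $S(\log n+t)=S(\log n)+n^{-\kappa}S(t)$. After decreasing $\kappa_0$ once more, we can therefore write $D/m_n=S(l)$ with $l=\log n+O(1)$. Equivalently,
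$$m_n=D\kappa_++DE(\kappa,l),\qquad E(\kappa,l)=\Big(\int_0^le^{|\kappa|t}dt\Big)^{-1}.\tag{20}$$

Finally, we pass from $Q_n$ to $Q$. By Lemma B.1 and Cauchy's estimates, $D$ and $\kappa$ change by $O(n^{-1/3})$. Since $E\ge cn^{-1/8}/\log n$, (20) holds for the exact parameters with $E$ multiplied by $1+O(n^{-1/8})$. Because $-\partial_l\log E\ge1/l$, this factor is absorbed by changing $l$ by $o(1)$. As $D\kappa_+=m(G)$, we obtain (8). ∎

### Appendix D: Proof of Proposition 3

**D.1 The dual equation**

All statements about $x$ hold $\pi$-almost everywhere. Set $W(x,y)=P(Y>y\mid X=x)$. This function is linear on each cell, equals $1$ at $y=0$, and vanishes for $y\ge1$. Testing stationarity against $\varphi(x)1_{\{y>y_j\}}$ gives, for $0<j<n$,
$$\mathcal DW(x,j):=r_j\{W(x,y_{j-1})-W(x,y_j)\}+\int\{W(x',e^ay_j)-W(x,y_j)\}\,\check Q(x;dx',da)=0.\tag{21}$$

Linear interpolation is a convex combination of nodal values. Thus $\mathcal D$ generates a Markov jump process on the pairs $(x,j)$. Its first component preserves $\pi$, and it reaches $j\in\{0,n\}$ almost surely because $r_j>0$. Optional stopping gives a comparison principle: a bounded function $\psi$ with $\mathcal D\psi\ge0$ that is non-positive at $j=0,n$ is non-positive everywhere.

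**D.2 A barrier valid on every mesh**

Set $u_j=-\log y_j$, with $u_0=\infty$, and
$$\Delta_j=u_{j-1}-u_j,\qquad\rho_j=h_j/y_j=1-e^{-\Delta_j}.$$
Let $\rho(u)=\rho_j$ on $[u_j,u_{j-1})$ and $\rho(u)=0$ for $u<0$. Note that $\rho=1$ on $[u_1,\infty)$. With $b=\xi+\|\check\chi\|_\infty$ and $\theta$ from (17), define
$$\omega(t)=\exp\Big(-\gamma\int_0^{t+b}\rho^p\,du\Big),\qquad H(t)=\int_{-\infty}^t\theta(r)\omega(r)\,dr .$$

**Lemma D.1.** *There are $K$ and $\gamma\in(0,1]$, independent of the mesh, such that for $G_c\le G\le\bar G$,*
$$W(x,y)\ge H(-\log y-b)/H(\infty).\tag{22}$$

*Proof.* Take $K\ge b+1$. The function $e^tH'(t)$ is nondecreasing, so $H(\check\chi(x)-\log y)$ is convex in $y$. It vanishes for $y\ge1/2$ and equals $H(\infty)<\infty$ at $y=0$. Let $\Theta(x,y)$ be its piecewise linear interpolant, which lies above it.

Fix $(x,j)$ and set
$$\zeta=u_j+\check\chi(x),\qquad\zeta'=u_j-a+\check\chi(x'),\qquad\bar\rho_j=\int_{u_j}^{u_j+2b+4}\rho^p\,du .$$
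Both $\zeta$ and $\zeta'$ lie within $b$ of $u_j$. We first show that, for large $K$,
$$\mathcal D\Theta(x,j)\ge g_j(x)-C\gamma\bar\rho_jH'(\zeta),\qquad g_j(x)=\tfrac{1}{24}G_c\,\rho_j^p\,H'(\zeta).\tag{23}$$
No constant in this proof depends on $\gamma$ or $K$. If $\zeta\le K$, then $\Theta(x,y_j)=0=H'(\zeta)$ and (23) is clear. Suppose that $\zeta>K$, so that $y_j\le1/2$.

*The transport term.* The series of $\Delta_j=-\log(1-\rho_j)$ gives
$$\Delta_j/\rho_j\ge1+\rho_j/2,\qquad(1-\rho_j/2)\Delta_j/\rho_j\ge1+\rho_j^2/12 .$$
Both inequalities remain true with $4$ in place of $\Delta_j$. Also $\min\{\Delta_j,4\}\le5\rho_j$. Hence, in both cases of (7),
$$G(1-y_j)(1+\rho_j^p/12)\le r_j\min\{\Delta_j,4\}\le5G .$$
On $[\zeta,\zeta+4]$ we have $H'\ge(1-\gamma\bar\rho_j)H'(\zeta)$. Therefore
$$r_j\{H(\zeta+\Delta_j)-H(\zeta)\}\ge G_c(1-y_j)H'(\zeta)+g_j-C\gamma\bar\rho_jH'(\zeta).\tag{24}$$

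*The jump term.* By convexity and (14), the jump term of $\mathcal D\Theta$ is at least
$$-G_cH'(\zeta)+\int\!\!\int_\zeta^{\zeta'}\omega(t)\{\theta(t)-\theta(\zeta)\}\,dt\,d\check Q+\theta(\zeta)\int\!\!\int_\zeta^{\zeta'}\{\omega(t)-\omega(\zeta)\}\,dt\,d\check Q.\tag{25}$$
The last term is at least $-C\gamma\bar\rho_jH'(\zeta)$.

In the middle term, every jump contributes a non-negative amount. Set $\delta=G_c/(2\Gamma)$. By (14), the jumps with $\zeta'\le\zeta-\delta$ have rate at least $G_c/(4b)$. For $t\le\zeta-\delta/2$ we have
$$\omega(t)\ge\omega(\zeta),\qquad\theta(\zeta)-\theta(t)\ge c\,\theta(\zeta)e^{-(\zeta-K)/2}.$$
So the middle term is at least $ce^{-(\zeta-K)/2}H'(\zeta)$. Since $y_j\le e^{b-K}e^{-(\zeta-K)}$, it exceeds $G_cy_jH'(\zeta)$ once $K$ is large. Adding (24) and (25) proves (23).

*Irregular meshes.* The gain $g_j$ in (23) involves one cell, while the loss involves its neighbors, which may be much coarser. We redistribute the gain with a corrector. Set $\eta_0=\eta_n=0$ and
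$$(r_j+\Gamma+1)\,\eta_j(x)=r_j\,\eta_{j-1}(x)+g_j(x)\qquad(0<j<n),$$
and interpolate linearly. Since $\eta\ge0$,
$$\mathcal D\eta(x,j)\ge r_j(\eta_{j-1}-\eta_j)-\Gamma\eta_j=\eta_j-g_j.\tag{26}$$
Solving the recursion gives
$$\eta_j=\sum_{k=1}^j\frac{g_k}{r_k+\Gamma+1}\prod_{i=k+1}^j\frac{r_i}{r_i+\Gamma+1}.$$

If $\zeta>K$, then $c/\rho_i\le r_i\le C/\rho_i$ for $i\le j$. Since $\rho_i\le\Delta_i$, the product is at least $e^{-C(u_k-u_j)}$. Keep only the indices $k$ with $u_k\le u_j+2b+4$. For these, $H'(u_k+\check\chi(x))\ge cH'(\zeta)$ and $\rho_k\ge c\min\{\Delta_k,2b+4\}$. Consequently,
$$\eta_j\ge cH'(\zeta)\sum_k\rho_k^{p+1}\ge c\,\bar\rho_jH'(\zeta).$$
This is trivially true for $\zeta\le K$ as well.

For small $\gamma$, (23) and (26) now give $\mathcal D(\Theta+\eta)\ge0$. The functions $\Theta+\eta$ and $H(\infty)W$ agree at $j=0,n$. The comparison principle yields $H(\infty)W\ge\Theta$, and (22) follows. ∎

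**D.3 Proof of (a)**

The storage marginals agree, so $d_W(P,\mu_{G_c})=\int y\,dP=\iint W\,dy\,d\pi$. Since $\omega(t)\ge e^{-(t+b)}$ for $t\ge0$, we have $H(K+1)\ge c$. Integrating (22) over $y\le e^{-(K+1+b)}$ gives
$$\int y\,dP\ge c/H(\infty).$$

Let $l_j$ be the length of $[u_j,u_{j-1})\cap[0,u]$. Then $\sum_jl_j=u$ and $\rho_j\ge l_j/(1+l_j)$. Hölder's inequality gives
$$\int_0^u\rho^p\ \ge\ \sum_{j=1}^n\frac{l_j^{p+1}}{(1+l_j)^p}\ \ge\ \frac{u^{p+1}}{(n+u)^p}.$$
Hence
$$H(\infty)\le\int_0^\infty\exp\Big(-\frac{\gamma u^{p+1}}{(n+u)^p}\Big)du\le Cn^{p/(p+1)} .$$
Also $H(\infty)\le u_1+1/\gamma$, because $\rho=1$ beyond $u_1$. These two bounds prove (9).

**D.4 Proof of (b)**

We may assume that $n$ is large. On the stated mesh, $u_1=(n-1)\Delta\ge\Delta^{-p}/2$ and $\int_0^{u_1}\rho^p\le1$. Thus $H(\infty)\ge c\Delta^{-p}$, while $H(\infty)-H(u_1-\xi-1-b)\le C$. For $G_c\le G\le\bar G$, (22) gives
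$$1-W(x,e^{\xi+1}y_1)\le C\Delta^p.\tag{27}$$

*The case $p=2$, $G=G_c$.* Apply the generator of the scheme to $j\Delta+\chi(x)$. The result is uniformly bounded. By (27), the cells with $y_{j-1}<e^\xi y_1$ contribute $O(\Delta^2)$ to its stationary mean.

In any other cell, write $\log y=\log y_{j-1}+s\Delta$, where $s\in(0,1]$ has density $1+O(\Delta)$. An event changes $j$ by $\lceil s-a/\Delta\rceil-1$. This quantity takes at most two consecutive values and has mean $-a/\Delta$ for uniform $s$. Hence $j\Delta$ changes by $-a+O(\Delta^2)$ on average. Moreover, for $1<j<n$,
$$r_j\Delta=G_c(1-\bar y_j)\tfrac\Delta2\coth\tfrac\Delta2=G_c(1-\bar y_j)+O(\Delta^2).$$
For $j=n$, the same approximation has error $O(\Delta\bar y_n)$. Stationarity and (13) now give
$$\{G_c+O(\Delta)\}\int y\,dP=O(\Delta^2),$$
which is (10).

*The case $p=1$, $G_c\le G\le\bar G$.* Define the residual
$$\mathcal R(x,y)=-f(y)\partial_yW(x,y)+\int\{W(x',e^ay)-W(x,y)\}\,\check Q(x;dx',da).$$
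By (21), it tends to zero as $y\uparrow y_j$ for $0<j<n$, and it clearly does so for $j=n$. Since $|f'|\le G$ and $W$ has total variation one in $y$, the oscillations of $\mathcal R(x,\cdot)$ over the cells sum to at most $G+2\Gamma$.

On the first cell, (27) and the linearity of $W$ give $|\mathcal R|\le C\Delta\min\{1,e^\xi y/y_1\}$. Every other cell has $\int_{C_j}dy/y=\Delta$. Therefore
$$\int_0^1|\mathcal R(x,y)|\,\frac{dy}y\le C\Delta .$$

Let $\varphi$ be smooth and 1-Lipschitz. For the exact process, set $\psi(x,y)=\int_0^t\mathbb E_{x,y}\varphi(X_s,Y_s)\,ds$. By (11), $|y\,\partial_y\psi|\le1/G$. Integration by parts in the jump term and the definition of $\check Q$ give
$$\Big|\mathbb E_P\varphi(X_t,Y_t)-\int\varphi\,dP\Big|=\Big|\int\mathcal L\psi\,dP\Big|=\Big|\iint\mathcal R\,\partial_y\psi\,dy\,d\pi\Big|\le C\Delta .$$
Averaging over $t$ and using Proposition 1 proves (10).

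*The case $p=1$, $G<G_c$.* The function $W$ for $G_c$ is nonincreasing in $y$, so it is a supersolution of (21) for $G$. By comparison, $\int y\,dP$ is at most its value at $G_c$. This integral equals $d_W(P,\mu_G)$, which completes the proof. ∎

### Appendix E: Proofs of Propositions 4 and 5

**E.1 Proposition 4**

We use Stahl's sharp form [18] of Newman's theorem [17]. Let $E_N$ be the least uniform error in approximating $|t|$ on $[-1,1]$ by a ratio of real polynomials of degree at most $N$. Then $e^{\pi\sqrt N}E_N\to8$.

The limit defining $\tilde m$ is also an Abel limit:
$$\tilde m(G)=\lim_{s\downarrow0}\,s\,\ell^{\mathsf T}(s-M_0-GM_1)^{-1}P_0 .$$
By Cramer's rule, the expression under the limit equals $\sum_ks^ka_k(G)/\sum_ks^kb_k(G)$, where $a_k,b_k$ are polynomials of degree at most $N$. Let $k$ be the first index with $b_k\not\equiv0$. Since the limit exists, it equals $a_k(G)/b_k(G)$ wherever $b_k(G)\ne0$.

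Set $t=1-G_c/G$. Apart from finitely many points, $\tilde m$ is a rational function of $t$ of degree at most $N$, while $m=t_+$. The interval $J$ covers some range $|t|\le t_0$. If the error $e=\sup_J|\tilde m-m|$ is finite, the rational function has no pole in this range. Then $2\tilde m-t$ approximates $|t|$ within $2e$, and so
$$2e\ge t_0E_{N+1}\ge ce^{-\pi\sqrt N}. \qquad ∎$$

**E.2 Proposition 5**

Let $\mathcal L_h$ be the generator of the scheme, and let $\langle\cdot\rangle$ denote its stationary expectation. Set $\zeta=R-u+\chi(x)$. By (13),
$$\mathcal L_h\zeta=G-G_c-Gy+\epsilon,\qquad0\le\epsilon\le\Gamma\xi\,1_{\{u\ge R-\xi\}},$$
where $\epsilon$ comes from the truncation at $R$. Taking expectations gives $\langle y\rangle\ge m(G)$.

Since the gaps are at most one, $\mathcal L_h\zeta^2=2\zeta\mathcal L_h\zeta+O(1)$. The quantities $\chi$, $\zeta\epsilon$ and $uy$ are bounded. Taking expectations again gives
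$$GR\langle y\rangle=(G-G_c)\langle R-u\rangle+O(1)\le(G-G_c)_+R+C .$$
Dividing by $GR$ completes the proof. ∎

## References

[1] H. Yoshioka, M. Tsujimura, K. Hamagami, Y. Yaegashi, Y. Yoshioka, HJB and Fokker-Planck equations for river environmental management based on stochastic impulse control with discrete and random observation, arXiv preprint, September 2020.

[2] H. Yoshioka, River environmental restoration based on random observations of a non-smooth stochastic dynamical system, arXiv:2005.04817.

[3] H. Yoshioka, Y. Yaegashi, Stochastic impulse control of non-smooth dynamics with partial observation and execution delay: application to an environmental restoration problem, arXiv:2006.16034.

[4] M. Benaïm, Stochastic persistence, arXiv:1806.08450.

[5] B. H. Schlomann, Stationary moments, diffusion limits, and extinction times for logistic growth with random catastrophes, arXiv:1707.04668.

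[6] C. M. Goldie, Implicit renewal theory and tails of solutions of random equations, Ann. Appl. Probab. 1 (1991).

[7] C. Cocozza-Thivent, R. Eymard, S. Mercier, A finite-volume scheme for dynamic reliability models, IMA J. Numer. Anal. 26 (2006).

[8] F. Delarue, F. Lagoutière, Probabilistic analysis of the upwind scheme for transport equations, Arch. Ration. Mech. Anal. 199 (2011).

[9] A. Schlichting, C. Seis, Convergence rates for upwind schemes with rough coefficients, SIAM J. Numer. Anal. 55 (2017).

[10] R. Murray, Ulam's method for some non-uniformly expanding maps, Discrete Contin. Dyn. Syst. 26 (2010).

[11] X. Li, H. Yang, Explicit numerical approximation for logistic models with regime switching in finite and infinite horizons, arXiv:2106.03540.

[12] B. Derrida, H. J. Hilhorst, Singular behaviour of certain infinite products of random 2×2 matrices, J. Phys. A 16 (1983).

[13] G. Giacomin, R. L. Greenblatt, Lyapunov exponent for products of random Ising transfer matrices: the balanced disorder case, ALEA 19 (2022).

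[14] P. H. Baxendale, A stochastic Hopf bifurcation, Probab. Theory Related Fields 99 (1994).

[15] D. Siegmund, The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes, Ann. Probab. 4 (1976).

[16] G.-S. Jiang, C.-W. Shu, Efficient implementation of weighted ENO schemes, J. Comput. Phys. 126 (1996).

[17] D. J. Newman, Rational approximation to $|x|$, Michigan Math. J. 11 (1964).

[18] H. Stahl, Best uniform rational approximation of $|x|$ on $[-1,1]$, Russian Acad. Sci. Sb. Math. 76 (1993).
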